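# Quadratically Perturbed Chance Constrained Programming without Zero Forcing: Unimodality under Circular and Nearly Circular t-Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In chance-constrained programming (CCP) with a fitted t-distribution, safe approximations rely on the unimodality of the quadratic form $\mathbf x^H\mathbf A\mathbf x$. He proved this property under the zero-forcing condition $\mathbf A\boldsymbol\mu=\mathbf 0$, where $\boldsymbol\mu$ is the location of $\mathbf x$. In this paper, the condition is removed for circular and nearly circular uncertainty. For a circular complex t-vector with $\nu>0$ degrees of freedom and any location, every nonconstant Hermitian quadratic polynomial has a density $f$ such that $f^{-2/(\nu+2)}$ is convex, and the exponent is optimal. Unimodality extends to circular compound-Gaussian vectors with a hyperbolically completely monotone mixing density. It also extends to t-vectors whose circularity coefficient is at most $\sqrt{2-2/(\nu+4)}-1$, and this bound is within $O(1/\nu)$ of the best possible. For circular t-uncertainty with $\nu>2$ and a squared-error constraint, a convex safe approximation without equality constraints follows. At outage level $\phi\to0$, it admits a mean error of the optimal order $\phi^{2/\nu}$ instead of order $\phi$.

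**Index Terms**

Chance-constrained programming, unimodality, t-distribution, compound-Gaussian distribution, convex safe approximation.

## I. Introduction

Many decisions in signal processing are made from an estimate of an uncertain parameter, and their quality is a quadratic function of that parameter. A standard example is the mean square error (MSE) of a transceiver designed from an estimated channel. CCP limits the probability that such a function exceeds its target. This probability is rarely tractable, so it is replaced by an upper bound, which gives a safe approximation [2]. Under Gaussian uncertainty, both Bernstein-type bounds [3] and the Vysochanskii–Petunin (V-P) inequality [4] have been used.

For non-Gaussian uncertainty, He [1] proposed to fit a t-distribution and to compensate for the mismatch by lowering the outage level. The V-P inequality then requires the constraint function to be unimodal. The main theorem of that work [1, Theorem 3] gives unimodality of $\mathbf x^H\mathbf A\mathbf x$ for a complex t-vector when $\mathbf A\boldsymbol\mu=\mathbf 0$. In transceiver design, this condition forces exact inversion of the estimated channel. It is removed in [1, Theorem 4] only for the circular Gaussian, and other elliptical distributions are left open in [1, Remark 2].

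The related shape results known to us do not close this gap. Yu [5] classified the noncentral chi-square densities and showed that they can be bimodal with one degree of freedom (DoF). Gaunt and Ouimet [6] gave log-concavity and log-convexity criteria for sums and differences of two independent noncentral gamma variables. Yu [7] also proved that normal variance-mean mixtures inherit unimodality from the mixing density. For a t-vector with $\mathbf A\boldsymbol\mu\ne\mathbf 0$, however, the quadratic and linear terms share the same Gaussian variables and carry different powers of the random scale. The form is then in general neither an independent sum nor an independent product.

In this paper, the zero-forcing condition is removed in three settings.

1. For the circular t-distribution, unimodality is strengthened to a concavity property with the optimal exponent.
2. For circular compound-Gaussian distributions with a hyperbolically completely monotone mixing density, unimodality holds for every location. This class includes the K, Laplace and symmetric generalized hyperbolic distributions.
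3. For the noncircular t-distribution, unimodality holds for every location up to an explicit degree of noncircularity. A counterexample shows that such a restriction is necessary.

The proof starts from the rescaled variable and the transform that Glasserman, Heidelberger and Shahabuddin [8] introduced for computing value-at-risk. Its zeros and poles interlace, as in Wiener–Hopf theory [9]. This brings in the log-concavity theory of infinitely divisible laws due to Yamazato [10], [12] and Hansen [11]. Splitting a law into a mixture of exponentials and a log-concave part is also a known device; see Kwaśnicki [13]. The main additional step is to express the first two derivatives of the density through these auxiliary laws, and to control them by identities for convolution with an exponential density.

Section II gives the model and the auxiliary results. Section III proves the main theorems and examines their sharpness. Safe approximations are derived in Section IV and applied to transceiver design in Section V. Section VI concludes the paper.

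*Notation:* The symbols $(\cdot)^T$, $(\cdot)^H$, $\otimes$ and $*$ denote transpose, conjugate transpose, Kronecker product and convolution. The transform of a finite measure $m$ on $\mathbb R$ is $\int e^{\theta x}m(dx)$. For real $a\neq0$, $e_a$ is the density $|a|e^{-ax}$ on $\{ax>0\}$, whose transform is $(1-\theta/a)^{-1}$. Gamma laws are specified by shape and rate. A law is unimodal about $x_0$ if its distribution function is convex to the left of $x_0$ and concave to the right. A negative power of $0$ is $+\infty$.

## II. Problem Formulation and Analysis

After a distribution has been fitted to the uncertainty $\mathbf x\in\mathbb C^N$, the problem in [1] is to minimize a cost subject to

$$\mathbb P\{Q\ge\varepsilon\}\le\phi,\qquad Q=\mathbf x^H\mathbf A\mathbf x+2\,\mathrm{Re}(\mathbf v^H\mathbf x)+Q_0. \tag{1}$$

Here $\phi\in(0,1)$ is the regularized outage probability. The Hermitian matrix $\mathbf A$, the vector $\mathbf v$ and the real number $Q_0$ depend on the decision variable. The form in [1] has $\mathbf v=\mathbf 0$ and $Q_0=0$.

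### A. Fitted Distributions

Let $\mathbf n$ be a centered complex Gaussian vector with $\boldsymbol\Sigma=\mathbb E\,\mathbf n\mathbf n^H$ and $\mathbf C=\mathbb E\,\mathbf n\mathbf n^T$. Let $s>0$ be independent of $\mathbf n$, and put

$$\mathbf x=\boldsymbol\mu+s^{-1/2}\mathbf n. \tag{2}$$

When $s\sim\chi^2(\nu)/\nu$ with $0<\nu<\infty$, we write $\mathbf x\sim t_\nu(\boldsymbol\mu,\boldsymbol\Sigma,\mathbf C)$.

**Definition 1.** The *circularity coefficient* $\kappa\in[0,1]$ is the least nonnegative number such that $|\mathbb E(\mathbf u^H\mathbf n)^2|\le\kappa\,\mathbb E|\mathbf u^H\mathbf n|^2$ for all $\mathbf u$. The circular case $\mathbf C=\mathbf 0$ is $\kappa=0$.

**Definition 2** ([14]). A positive density $\psi$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for every $u>0$, $\psi(uv)\psi(u/v)$ is a completely monotone function of $v+1/v$.

The gamma, inverse gamma, generalized inverse Gaussian and lognormal densities are HCM [14]. In (2), they give the t, K, symmetric generalized hyperbolic and lognormal-texture models, respectively.

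Write $\mathbf n=\mathbf B\tilde{\mathbf n}$, where $\mathbf B$ has full column rank and $\mathbb E\,\tilde{\mathbf n}\tilde{\mathbf n}^H=\mathbf I$. Let $\boldsymbol\Gamma$ be the covariance matrix of $(\mathrm{Re}\,\tilde{\mathbf n},\mathrm{Im}\,\tilde{\mathbf n})$, and let $\mathbf A_e$ be the real representation of $\mathbf B^H\mathbf A\mathbf B$. Diagonalizing $\boldsymbol\Gamma^{1/2}\mathbf A_e\boldsymbol\Gamma^{1/2}$ gives, up to an additive constant,

$$Q\overset d=\sum_{i=1}^m\Big(\lambda_i\frac{z_i^2}{s}+2b_i\frac{z_i}{\sqrt s}\Big),\qquad\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_m. \tag{3}$$

The $z_i$ are real standard Gaussian variables, independent of each other and of $s$. If $\mathbf A\boldsymbol\mu+\mathbf v=\mathbf 0$, then all $b_i$ vanish. Quadratic polynomials in real vectors also have the form (3). Zero terms may be added, so we assume $m\ge2$.

### B. Auxiliary Distributions

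A *step function* will mean a nonnegative right-continuous function $\xi$ on $(0,\infty)$ that has finitely many jumps, is constant between them, and vanishes near $0$. Its *starting point* is $\inf\{t:\xi(t)>0\}$. Let $B_\xi$ be the infinitely divisible law on $[0,\infty)$ with no drift and Lévy density $\int_0^\infty e^{-tx}\xi(t)\,dt$. Its transform is

$$\exp\int_0^\infty\Big(\frac1{t-\theta}-\frac1t\Big)\xi(t)\,dt=\prod_t(1-\theta/t)^{-(\xi(t)-\xi(t-))}. \tag{4}$$

In particular, $B_{\xi_1+\xi_2}=B_{\xi_1}*B_{\xi_2}$, and $\xi=\mathbf 1_{[a,\infty)}$ gives $e_a$.

The following published results are used.

**(F1)** Unimodal laws and log-concave laws, with point masses included, are closed under weak limits. Log-concavity is preserved by convolution, and a log-concave density has a log-concave distribution function. A law is unimodal about $0$ if and only if it is the law of $UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$ [15].

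**(F2)** Let $p>1$ and $\gamma=-1/(p-1)$. A nondegenerate law $P$ on $\mathbb R$ has a density $f$ with $f^{-1/p}$ convex if and only if
$$P(\alpha E+(1-\alpha)F)^\gamma\le\alpha P(E)^\gamma+(1-\alpha)P(F)^\gamma$$
for all nonempty compact $E,F$ and all $\alpha\in(0,1)$. The laws satisfying this inequality are closed under weak limits [16], [17].

**(F3)** An HCM density has Laplace transform $\exp\{-\int\log(1+z/u)\,\mathcal U(du)\}$ for a measure $\mathcal U$ on $(0,\infty)$ [14, Ch. 5]. There is no drift term because the density is positive near $0$.

**(F4)** If $\xi\le1$, then $B_\xi$ is a mixture of exponential laws and a point mass at $0$ [18, Ch. VI]. It is therefore unimodal about $0$.

**(F5)** An infinitely divisible law on $[0,\infty)$ with Lévy density $k(x)/x$ is log-concave if $k$ is positive, log-concave and $k(0+)\ge1$ [10], [11].

The first lemma belongs to the theory of [12] and is not claimed as new. A proof is included for completeness.

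**Lemma 1.** *Let $\xi\le\tilde\xi$ be nonzero step functions with the same starting point. If $B_\xi$ is log-concave, then so is $B_{\tilde\xi}$. In particular, $B_{\tilde\xi}$ is log-concave if $\tilde\xi\ge1$ from its starting point onward.*

*Proof:* See Appendix A. ■

The second lemma is needed only for the noncircular t-distribution.

**Lemma 2.** *Let $r\ge2$, $0<a<t<t'$, and $\xi_*=r\mathbf 1_{[a,t)}+\frac12\mathbf 1_{[t,t')}$. Put*
$$y=t-a,\qquad c=2ry,\qquad d=t'-t,\qquad\varkappa=\sqrt{2-1/r}-1.$$

*(a) If $d\le\varkappa c$, then $B_{\xi_*}*e_{t'}$ is log-concave.*

*(b) If $c\le2t$, or if $\varkappa c\le d\le2\varkappa t/(1-\varkappa)$, then $B_{\xi_*}$ is unimodal about $0$.*

*Proof:* See Appendix B. ■

Call a density $\psi$ on $(0,\infty)$ *elementary* if $x^2\psi(x)$ is proportional to the density of a finite sum of independent gamma variables whose shapes add up to more than $2$.

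**Lemma 3.** *Every law with an HCM density is a weak limit of laws with elementary densities.*

*Proof:* See Appendix C. ■

## III. Invariant Unimodal Property of the Noncentral Quadratic Form

### A. Main Results

Define

$$p=\frac\nu2+1,\qquad r_\nu=\frac\nu2+2,\qquad\kappa_\nu=\sqrt{2-\frac1{r_\nu}}-1,\qquad\delta_\nu=\frac{4\nu\kappa_\nu}{(\nu+2)(1+\kappa_\nu)}. \tag{5}$$

The number $\kappa_\nu$ increases with $\nu$, from $\sqrt{3/2}-1\approx0.225$ to $\sqrt2-1\approx0.414$.

**Theorem 1.** *Let $\mathbf x$ be given by (2) and $Q$ by (1), with arbitrary $\boldsymbol\mu$, $\boldsymbol\Sigma$, $\mathbf v$ and Hermitian $\mathbf A$.*

*(i) If $\mathbf x\sim t_\nu(\boldsymbol\mu,\boldsymbol\Sigma,\mathbf 0)$, then $Q$ is constant or has a density $f$ such that $f^{-2/(\nu+2)}$ is convex. In particular, $Q$ is unimodal.*

*(ii) If $s$ has an HCM density, and either $\mathbf C=\mathbf 0$ or $\mathbf A\boldsymbol\mu+\mathbf v=\mathbf 0$, then $Q$ is unimodal.*

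*(iii) If $\mathbf x\sim t_\nu(\boldsymbol\mu,\boldsymbol\Sigma,\mathbf C)$ and $\kappa\le\kappa_\nu$, then $Q$ is unimodal.*

Theorem 3 of [1] is the case of (ii) in which $s$ is gamma, $\mathbf v=\mathbf 0$ and $\mathbf A\boldsymbol\mu=\mathbf 0$.

Theorem 1 follows from a result that involves only the two ends of the spectrum in (3). Consider three conditions, each weaker than the preceding one:

- **(C1)** $\lambda_1\le0$ or $\lambda_2=\lambda_1$.
- **(C2)** Condition (C1) holds, or $b_1=0$.
- **(C3)** Condition (C2) holds, or $\lambda_2\ge\dfrac{1-\kappa_\nu}{1+\kappa_\nu}\lambda_1$, or $b_1^2\le\delta_\nu\lambda_1^2$.

They apply to $-Q$ after its coefficients have been put in decreasing order.

**Theorem 2.** *Let $Q$ have the form (3).*

*(i) If $s\sim\chi^2(\nu)/\nu$ and both $Q$ and $-Q$ satisfy (C1), then $Q$ is constant or has a density $f$ with $f^{-1/p}$ convex.*

*(ii) If $s$ has an HCM density and both $Q$ and $-Q$ satisfy (C2), then $Q$ is unimodal.*

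*(iii) If $s\sim\chi^2(\nu)/\nu$ and both $Q$ and $-Q$ satisfy (C3), then $Q$ is unimodal.*

*Remark 1.* Part (iii) also covers real and strongly noncircular t-vectors. For $\mathbf A\succeq0$, the vector condition $\mathbf A\boldsymbol\mu=\mathbf 0$ is relaxed to the single inequality $(b_1/\lambda_1)^2\le\delta_\nu$. For example, $\delta_8\approx0.84$.

*Proof of Theorem 1 from Theorem 2:* For a unit vector $\mathbf u$, the variance of $\mathrm{Re}(\mathbf u^H\tilde{\mathbf n})$ is $\frac12\big(1+\mathrm{Re}\,\mathbb E(\mathbf u^H\tilde{\mathbf n})^2\big)$. Hence the spectrum of $\boldsymbol\Gamma$ lies in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$.

Every eigenvalue of $\mathbf A_e$ has even multiplicity. For $\kappa<1$, Ostrowski's theorem [19, Theorem 4.5.9] says that the $i$th eigenvalue of $\boldsymbol\Gamma^{1/2}\mathbf A_e\boldsymbol\Gamma^{1/2}$ is the $i$th eigenvalue of $\mathbf A_e$ times a number in that interval. Thus $\lambda_1>0$ implies $\lambda_2\ge\frac{1-\kappa}{1+\kappa}\lambda_1$, and the same holds for $-Q$.

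This gives (C1) when $\kappa=0$ and (C3) when $\kappa\le\kappa_\nu$. If $\mathbf A\boldsymbol\mu+\mathbf v=\mathbf 0$, then (C2) holds. ■

### B. Derivatives of the Density

Add the term $2\beta z_0/\sqrt s$ to (3), where $z_0$ is a further independent standard Gaussian variable. This does not affect (C1)–(C3). By (F1) and (F2), the conclusions of Theorem 2 survive the limit $\beta\to0$. We may therefore assume that

$$\beta^2:=\sum_{i:\lambda_i=0}b_i^2>0.$$

Put $S=s/2$. By Lemma 3 and (F1), we may also assume that $S$ has an elementary density, so that $\mathbb ES^3<\infty$. No such approximation is needed in the t-case, where $S$ is gamma with shape $\nu/2$ and rate $\nu$.

Fix $q\in\mathbb R$. As in [8], consider $Y=S(Q-q)$. For imaginary $\theta$, Gaussian integration gives $\mathbb E[e^{\theta Y}\mid S]=D(\theta)e^{-S\zeta(\theta)}$, where

$$D(\theta)=\prod_i(1-\theta\lambda_i)^{-1/2},\qquad\zeta(\theta)=q\theta-\sum_i\frac{b_i^2\theta^2}{1-\theta\lambda_i}. \tag{6}$$

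For $j=1,2,3$, let $g_j$ be the density of the finite measure $\mathbb E[S^j;\,Y\in\cdot\,]$. It depends on $q$, and its transform is $\Phi_j=D\,\mathbb E[S^je^{-S\zeta}]$.

**Lemma 4.** *The variable $Q$ has a twice continuously differentiable density $f$, and*

$$f(q)=g_1(0),\qquad f'(q)=g_2'(0),\qquad f''(q)=g_3''(0). \tag{7}$$

*Proof:* For real $\omega$, we have $|D(\mathrm i\omega)|\le1$ and $\mathrm{Re}\,\zeta(\mathrm i\omega)\ge\beta^2\omega^2$. Therefore
$$|\omega|^{j-1}|\Phi_j(\mathrm i\omega)|\le|\omega|^{j-1}\,\mathbb E\big[S^je^{-S\beta^2\omega^2}\big].$$
The right side does not depend on $q$, and its integral is a constant times $\mathbb ES^{j/2}<\infty$. This justifies Fourier inversion and the differentiations below.

Given $S$, the density of $Q$ at $q$ is $S$ times the density of $Y$ at $0$. Hence $f(q)=g_1(0)=\frac1{2\pi}\int\Phi_1(\mathrm i\omega)\,d\omega$. Now $\partial_q\Phi_j=-\theta\Phi_{j+1}$, and multiplication of a transform by $-\theta$ corresponds to differentiation of the density. This gives (7). ■

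For $u>0$, put $R_u=u/(u+\zeta)$. Let $\Pi=\{1/\lambda_i:\lambda_ib_i\ne0\}$ be the set of poles of $\zeta$.

**Lemma 5.** *(a) The function $R_u$ is the transform of a finite mixture $\rho_u=\sum_a\pi_ae_a$ with positive weights.*

*(b) For finitely many pairs $r_l,u_l>0$, the function $D\prod_lR_{u_l}^{r_l}$ is the transform of $X^+-X^-$, where $X^\pm\sim B_{\xi^\pm}$ are independent. Here*

$$\xi^+(t)=\tfrac12\,\#\{i:\lambda_it\ge1\}+\sum_lr_l\,\mathbf 1\{u_l+\zeta(t)\le0\}, \tag{8}$$

*taken right-continuous, and $\xi^-$ is the same function for the pair $(-Q,-q)$.*

*Proof:* Put $\Lambda_u(\theta)=(u+\zeta(\theta))/\theta$. On the real line,

$$\Lambda_u'(\theta)=-\frac u{\theta^2}-\sum_i\frac{b_i^2}{(1-\theta\lambda_i)^2}<0. \tag{9}$$

Since $\beta>0$, $\Lambda_u$ decreases from $+\infty$ to $-\infty$ on each of the $|\Pi|+2$ components of $\mathbb R\setminus(\Pi\cup\{0\})$. It has one simple root $a$ in each component. These are all its roots, because $(u+\zeta)\prod_{t\in\Pi}(1-\theta/t)$ is a polynomial of degree $|\Pi|+2$. Hence

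$$R_u(\theta)=\frac{\prod_{t\in\Pi}(1-\theta/t)}{\prod_a(1-\theta/a)}=\sum_a\frac{\pi_a}{1-\theta/a},\qquad\pi_a=-\frac u{a^2\Lambda_u'(a)}>0. \tag{10}$$

This proves (a).

On $(0,\infty)$, roots and poles alternate, starting and ending with a root. The indicator of $\{u+\zeta\le0\}$ jumps up at each root and down at each pole. By (4), the function (8) thus produces exactly those factors of $D\prod_lR_{u_l}^{r_l}$ that have a positive root or pole. Replacing $(Q,q)$ by $(-Q,-q)$ replaces $\theta$ by $-\theta$ in (6), and gives the remaining factors. The branches of the powers agree on the imaginary axis by continuity from $\theta=0$. ■

We shall also use the following identity. If $g$ is continuous and integrable, then

$$h=g*e_a\quad\Longrightarrow\quad g=h+h'/a. \tag{11}$$

### C. Concavity under the t-Distribution

*Proof of Theorem 2(i):* Here $\Phi_j$ is a constant times $DR_\nu^{\nu/2+j}$. With $\rho=\rho_\nu$, the gamma moments give

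$$g_2=\frac p\nu\,g_1*\rho,\qquad g_3=\frac{p(p+1)}{\nu^2}\,g_1*\rho*\rho. \tag{12}$$

Apply Lemma 5(b) to $g_1$, with the single pair $(r_1,u_1)=(p,\nu)$. If $\lambda_1\le0$, then $\xi^+=p\mathbf 1_{[a,\infty)}$ for some $a$. If $\lambda_1=\lambda_2>0$, then $\zeta$ has no pole in $(0,1/\lambda_1)$. On that interval $\xi^+$ is nondecreasing with values in $\{0,p\}$, and afterwards $\xi^+\ge1$.

In both cases $\xi^+\ge1$ from its starting point onward, and the same is true of $\xi^-$. By Lemma 1 and (F1), $g_1$ is log-concave. It is continuous and its support is $\mathbb R$, so $f(q)=g_1(0)>0$.

Take two roots $a,a'$ in (10), possibly equal, and put $h=g_1*e_a*e_{a'}$. By (11),
$$g_1*e_a=h+\frac{h'}{a'},\qquad g_1*e_{a'}=h+\frac{h'}a,\qquad g_1=h+\Big(\frac1a+\frac1{a'}\Big)h'+\frac{h''}{aa'}.$$
Substitution gives

$$g_1\,(g_1*e_a*e_{a'})''-(g_1*e_a)'\,(g_1*e_{a'})'=hh''-(h')^2\le0, \tag{13}$$

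where the inequality holds because $h$ is log-concave. Multiplying by $\pi_a\pi_{a'}$ and summing, we obtain
$$g_1\,(g_1*\rho*\rho)''\le\big((g_1*\rho)'\big)^2.$$
Evaluate this at $0$ and use (7) and (12). The result is

$$f(q)f''(q)\le\Big(1+\frac1p\Big)f'(q)^2. \tag{14}$$

Since $q$ is arbitrary, $(f^{-1/p})''\ge0$ on $\mathbb R$. ■

### D. Unimodality under Compound-Gaussian and Noncircular Perturbation

*Proof of Theorem 2(ii) and (iii):* Let $(r_l,u_l)$ be the shapes and rates that define the elementary density of $S$, and let $r=\sum_lr_l>2$. In the t-case there is one pair, $(r_\nu,\nu)$. The transform $\Phi_2$ is a constant times $D\prod_lR_{u_l}^{r_l}$. Differentiating the Laplace transform of the gamma sum gives $\Phi_3=\Phi_2\sum_lr_l/(u_l+\zeta)$, that is,

$$g_3=g_2*\sum_l\frac{r_l}{u_l}\rho_{u_l}. \tag{15}$$

Let $\xi^\pm$ be the functions of Lemma 5(b) for $g_2$. We first show that each of them splits as

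$$\xi^\pm=\xi_0^\pm+\xi_1^\pm, \tag{16}$$

where $\xi_0^\pm$ has bounded support, $B_{\xi_0^\pm}$ is unimodal about $0$, and $B_{\xi_1^\pm}$ is log-concave. By symmetry, it is enough to treat $\xi^+$.

*Step 1: The splitting under (C2).* Let $t^\circ$ be the smallest positive element of $\Pi$, or $\infty$ if there is none. On $(0,t^\circ)$, the function $\xi^+$ is nondecreasing and eventually at least $r$. If $t^\circ$ is finite, then (C2) implies that at least two indices satisfy $\lambda_it^\circ\ge1$. Hence $\xi^+\ge1$ on $[t^\circ,\infty)$.

It follows that $\{\xi^+\ge1\}$ is a half-line. Let $\xi_1^+$ be the restriction of $\xi^+$ to this half-line, and let $\xi_0^+$ be the remainder. Lemma 1 and (F4) give (16).

*Step 2: The splitting under (C3).* We are now in the t-case and may assume that (C2) fails. Thus $\lambda_1>\max(\lambda_2,0)$ and $b_1\ne0$. Put $t=1/\lambda_1$. Put $t_2=1/\lambda_2$ if $\lambda_2>0$, and $t_2=\infty$ otherwise. Let $a$ be the root of $\Lambda_\nu$ in $(0,t)$. Let $t'$ be the smaller of $t_2$ and the first root beyond $t$.

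There is no pole in $(t,t_2)$. By (8), $\xi^+$ therefore equals the function $\xi_*$ of Lemma 2 on $(0,t')$, and $\xi^+\ge1$ on $[t',\infty)$. We use the notation of that lemma, with $r=r_\nu$ and $\varkappa=\kappa_\nu$.

If $d\le\varkappa c$, then Lemmas 2(a) and 1 show that $B_{\xi^+}$ is log-concave, and we take $\xi_0^+=0$.

If $d>\varkappa c$, we take $\xi_0^+=\xi_*$. The remainder gives a log-concave law by Lemma 1. By Lemma 2(b), it suffices to prove that

$$d\le\frac{2\varkappa t}{1-\varkappa}\qquad\text{or}\qquad c\le2t. \tag{17}$$

If $\lambda_2\ge\frac{1-\varkappa}{1+\varkappa}\lambda_1$, the first inequality follows from $t'\le t_2$.

Suppose instead that $b_1^2t^2\le\delta_\nu$. Write
$$\Lambda_\nu(\theta)=\frac\nu\theta-\frac{b_1^2t\theta}{t-\theta}+E(\theta).$$
The function $E$ is finite and decreasing on $[a,t']$. Indeed, if $t_2$ is a pole, then a root precedes it and $t'<t_2$. Since $\Lambda_\nu(a)=0\le\Lambda_\nu(t')$, we get
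$$\nu\Big(\frac1a-\frac1{t'}\Big)\le b_1^2t\Big(\frac ay+\frac{t'}d\Big)=b_1^2t^2\,\frac{y+d}{yd}.$$
As $1/a-1/t'=(y+d)/(at')$, this gives
$$\frac ya\cdot\frac d{t'}\le\frac{\delta_\nu}\nu=\frac{2\varkappa}{(r-1)(1+\varkappa)}.$$
If the first inequality in (17) fails, then $d/t'>2\varkappa/(1+\varkappa)$. Hence $(r-1)y\le a$, which is the same as $c\le2t$. This proves (17).

*Step 3: Every critical point of $g_2$ is a global maximum.* Take independent variables $X_k^\pm\sim B_{\xi_k^\pm}$ for $k=0,1$. The variable $X_0^+-X_0^-$ is unimodal about $0$. To see this, note that its density at $x>0$ is $\mathbb E\,h^+(x+X_0^-)$, where $h^+$ is the nonincreasing density of $X_0^+$ on $(0,\infty)$. The case $x<0$ is symmetric. By (F1), this variable has the law of a product $UZ$.

The variable $X_1^+-X_1^-$ has a positive log-concave density $L$ on $\mathbb R$. By (4), its characteristic function is $O(|\omega|^{-2r})$, so $L$ has a bounded continuous derivative. Up to a positive constant, $g_2(x)=\mathbb E\,L(x-UZ)$, and therefore

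$$\frac{g_2'(x)}{L(x)}=\mathbb E\left[\frac1Z\Big(1-\frac{L(x-Z)}{L(x)}\Big)\right]. \tag{18}$$

The integrand is read as $L'(x)/L(x)$ when $Z=0$. By log-concavity, it is nonincreasing in $x$ for every value of $Z$. Hence $g_2'/L$ is nonincreasing, which proves the claim.

*Step 4: Every critical point of $f$ is a strict local maximum.* Suppose that $f'(q)=0$. By (7), $g_2'(0)=0$, so $g_2$ attains its maximum at $0$. For any $a\ne0$, differentiating (11) gives

$$(g_2*e_a)''(0)=a\,g_2'(0)-a^2\big[g_2(0)-(g_2*e_a)(0)\big]<0. \tag{19}$$

The inequality is strict because an integrable function cannot equal its positive maximum almost everywhere on a half-line. By (15) and Lemma 5(a), $f''(q)=g_3''(0)<0$.

If $f$ had two critical points, it would have a local minimum between them, which is impossible. Thus $f$ has at most one critical point and is unimodal. ■

### E. Sharpness

For positive $f$, convexity of $f^{-1/p'}$ becomes a stronger requirement as $p'$ increases. Define

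$$\kappa_\nu^*=\sqrt{2+\frac3{r_\nu}-\frac1{r_\nu^2}}-1-\frac1{r_\nu}<\frac12. \tag{20}$$

**Theorem 3.** *Let $0<\nu<\infty$.*

*(i) In Theorem 1(i), if some $\lambda_i\ne0$, then $f^{-1/p'}$ is not convex for any $p'>p$.*

*(ii) For every $\kappa\in(0,1)$, there is a centered scalar t-variable $x$ with $\nu$ DoF and circularity coefficient $\kappa$ such that the density $f$ of $|x|^2$ does not have $f^{-1/p}$ convex.*

*(iii) For every $\kappa\in(\kappa_\nu^*,\frac12)$, there is a scalar t-variable $x$ with $\nu$ DoF and circularity coefficient $\kappa$ such that $|x|^2$ is not unimodal.*

*Proof:* See Appendix D. ■

*Remark 2.* The best threshold in Theorem 1(iii) lies in $[\kappa_\nu,\kappa_\nu^*]$, an interval of length $O(1/\nu)$. It is approximately $[0.354,0.406]$ for $\nu=8$ and $[0.401,0.415]$ for $\nu=50$. The exact threshold at finite $\nu$ is not determined here.

## IV. Safe Approximations

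Consider the squared error $Q=\|\mathbf L\mathbf x-\mathbf d\|_2^2$ and a target $\varepsilon>0$. When $Q$ is unimodal and $\phi\le1/(2+\sqrt2)$, the V-P inequality shows that $\mathbb EQ\le2\phi\varepsilon$ is safe for (1) [1, (53)–(54)]. By Theorem 1, this constraint needs no zero forcing under a circular HCM mixture, or under a t-distribution with $\kappa\le\kappa_\nu$.

For the circular t-distribution, concavity gives more. For $\nu>2$, define

$$\mathcal R_\nu(\phi)=\int_0^1\big(1-u+u\phi^{-2/\nu}\big)^{-\nu/2}du=\frac{1-\phi^{1-2/\nu}}{(\nu/2-1)(\phi^{-2/\nu}-1)}. \tag{21}$$

The next proof adapts the chord argument used for monotone hazard rates by Barlow and Marshall [20].

**Theorem 4.** *Let $\mathbf x$ have a circular t-distribution with $\nu>2$, let $Q=\|\mathbf L\mathbf x-\mathbf d\|_2^2$, and let $\phi\in(0,1)$. Then*

$$\mathbb EQ\le\mathcal R_\nu(\phi)\,\varepsilon\quad\Longrightarrow\quad\mathbb P\{Q\ge\varepsilon\}\le\phi. \tag{22}$$

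*No constant larger than $\mathcal R_\nu(\phi)/(1-\phi^{1-2/\nu})$ makes (22) valid for all such $Q$. Moreover, $\mathcal R_\nu(\phi)>2\phi$ for $\phi\le0.2$.*

*Proof:* If $Q$ is constant, then (22) follows from $\mathcal R_\nu(\phi)<1$. Otherwise, put $\bar F(q)=\mathbb P\{Q\ge q\}$. Theorem 1(i) and (F2), applied to intervals increasing to half-lines, show that $\bar F^{-2/\nu}$ is convex. Also $\bar F(0)=1$. If $\bar F(\varepsilon)>\phi$, then
$$\bar F(u\varepsilon)>(1-u+u\phi^{-2/\nu})^{-\nu/2},\qquad0<u\le1.$$
Integration gives $\mathbb EQ>\mathcal R_\nu(\phi)\varepsilon$, which proves (22).

For a centered circular scalar $x$, the variable $Q=|x|^2$ has $\bar F(q)=(1+q/\sigma)^{-\nu/2}$ and mean $\sigma/(\nu/2-1)$, where $\sigma>0$ is a scale. Its outage probability exceeds $\phi$ as soon as $\mathbb EQ/\varepsilon>\mathcal R_\nu(\phi)/(1-\phi^{1-2/\nu})$.

Finally, the integrand in (21) is a power mean of $1$ and $\phi$ of order $-2/\nu$, so it increases with $\nu$. Comparison with $\nu=2$ gives $\mathcal R_\nu(\phi)\ge\phi\ln(1/\phi)/(1-\phi)$. This exceeds $2\phi$ when $\phi\le0.2$. ■

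Thus $\mathcal R_\nu(\phi)$ is asymptotically optimal as $\phi\to0$. For $\nu=8$, it raises the constant from $0.2$ to $0.352$ at $\phi=0.1$, and from $0.02$ to $0.149$ at $\phi=0.01$.

**Corollary 1.** *Let $\mathbf x\sim t_\nu(\boldsymbol\mu,\frac{\nu-2}\nu\boldsymbol\Sigma,\mathbf 0)$ with $\nu>2$, and let $\mathbf L(\mathbf w)$ and $\mathbf d(\mathbf w)$ be affine in the decision variable $\mathbf w$. Then*

$$\mathcal W=\Big\{\mathbf w:\ \|\mathbf L(\mathbf w)\boldsymbol\mu-\mathbf d(\mathbf w)\|_2^2+\|\mathbf L(\mathbf w)\boldsymbol\Sigma^{1/2}\|_F^2\le\mathcal R_\nu(\phi)\,\varepsilon\Big\} \tag{23}$$

*is a convex safe approximation of (1). For $\mathbf d=\mathbf 0$ and $\phi\le0.2$, it contains the convex set $\mathcal W_t$ of [1, (63)].*

*Proof:* The left side of the inequality in (23) is $\mathbb EQ$, and it is convex in $\mathbf w$. Safety follows from Theorem 4. The set $\mathcal W_t$ requires the first term to vanish and the second to be at most $2\phi\varepsilon$. ■

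## V. Application in Wireless Communication System

In the multiuser downlink of [1], user $k$ has channel $\mathbf H_k$, equalizer $\mathbf F_k$, interference covariance $\mathbf R_k$ and nonzero stream selection matrix $\mathbf D_k$. With precoder $\mathbf G$, the error of this user is
$$\mathrm{MSE}_k=\|\mathbf F_k\mathbf H_k\mathbf G-\mathbf D_k\|_F^2+\|\mathbf F_k\mathbf R_k^{1/2}\|_F^2.$$
Fit $\mathrm{vec}(\mathbf H_k)$ by a circular t-distribution with $\nu>2$, mean $\mathrm{vec}(\hat{\mathbf H}_k)$ and covariance $\boldsymbol\Sigma_k\succ0$. By Theorem 1(i), $\mathrm{MSE}_k$ is unimodal for every transceiver pair. For a t-fit, [1, Corollary 4] requires $\mathbf F_k\hat{\mathbf H}_k\mathbf G=\mathbf D_k$.

As in [1], write $\mathbf F_k=\tilde{\mathbf F}_k/a_k$ with $\tilde{\mathbf F}_k$ fixed and $a_k>0$. Put $\mathcal R_k=\mathcal R_\nu(\phi_k)$, where $\phi_k$ is the regularized outage probability of user $k$. Apply Theorem 4 to the first term of the MSE, with target $\varepsilon_k-\|\mathbf F_k\mathbf R_k^{1/2}\|_F^2$. This gives the safe second-order cone program

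$$\begin{aligned}\min_{\mathbf G,\{a_k\}}\quad&\|\mathbf G\|_F\\ \text{s.t.}\quad&\Big(\|(\mathbf G^T\otimes\tilde{\mathbf F}_k)\boldsymbol\Sigma_k^{1/2}\|_F^2+\|\tilde{\mathbf F}_k\hat{\mathbf H}_k\mathbf G-a_k\mathbf D_k\|_F^2+\mathcal R_k\|\tilde{\mathbf F}_k\mathbf R_k^{1/2}\|_F^2\Big)^{1/2}\le a_k\sqrt{\mathcal R_k\varepsilon_k},\quad\forall k.\end{aligned} \tag{24}$$

The target used above is positive at every feasible point, because the first two terms in the constraint cannot both vanish. If all $\phi_k\le0.2$, every feasible point of problem (T1) in [1], with the same fit, is feasible for (24). The optimal transmit power in (24) is then no larger.

## VI. Conclusions

The zero-forcing condition is unnecessary for the unimodality of Hermitian quadratic forms under circular HCM mixtures, and under t-distributions with circularity coefficient at most $\kappa_\nu$. In the circular t-case, the density satisfies a concavity inequality with the optimal exponent. For $\nu>2$, this gives a convex safe approximation of squared-error constraints that is asymptotically optimal among bounds on the mean. The exact noncircularity threshold between $\kappa_\nu$ and $\kappa_\nu^*$ remains open.

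## Appendix A: Proof of Lemma 1

Let $a$ be the starting point. Consider a log-concave density $g$ that is positive on $(0,\infty)$, vanishes on $(-\infty,0)$, and satisfies $\int e^{ax}g(x)\,dx=\infty$. By (4), the density of $B_\xi$ is of this kind. The slope of $\log g$ is everywhere at least $-a$, since otherwise the integral would be finite.

Fix $t\ge a$ and $\alpha\in(0,1)$. The function $u(x)=e^{tx}g(x)$ is nondecreasing and log-concave on $(0,\infty)$. Its primitive $I(x)=\int_0^xu$ is log-concave, so $I/u$ is nondecreasing. With $\eta=\alpha t/(1-\alpha)$,
$$e^{tx}\big[(1-\alpha)g+\alpha\,g*e_t\big]=(1-\alpha)(u+\eta I),\qquad\frac{(u+\eta I)'}{u+\eta I}=\frac{u'/u+\eta}{1+\eta I/u},$$
where right derivatives are used. The last numerator is positive and nonincreasing, and the denominator is positive and nondecreasing. Hence $(1-\alpha)g+\alpha\,g*e_t$ is log-concave. It has the other properties assumed of $g$, so the operation can be iterated.

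The transform of $B_{\tilde\xi-\xi}$ is
$$\exp\int_a^\infty\Big(\frac1{1-\theta/t}-1\Big)\frac{\tilde\xi(t)-\xi(t)}t\,dt.$$
Approximate the integral by Riemann sums, and each resulting Poisson factor by a binomial one. This shows that $B_{\tilde\xi-\xi}$ is a weak limit of finite convolutions of laws with transforms $1-\alpha+\alpha/(1-\theta/t)$, $t\ge a$. The first assertion follows from (F1). For the second, take $\xi=\mathbf 1_{[a,\infty)}$. ■

## Appendix B: Proof of Lemma 2

*Part (a).* The Lévy density of $B_{\xi_*}*e_{t'}$ is $k(x)/x$, where
$$k(x)=e^{-tx}\Big(re^{yx}-\big(r-\tfrac12\big)+\tfrac12e^{-dx}\Big).$$
This function is positive and $k(0)=1$. Two differentiations show that $(\log k)''$ has the sign of

$$(y+d)^2-\big(r-\tfrac12\big)\Big(2y^2e^{dx}+\frac{d^2}re^{-yx}\Big). \tag{25}$$

The last bracket has derivative $yd\,(ce^{dx}-de^{-yx})/r\ge0$, because $d\le c$. So (25) is largest at $x=0$. There it equals
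$$\frac{(c+d)^2-(1+\varkappa)^2c^2}{2r}\le0.$$
Now apply (F5).

*Part (b).* For the moment, allow $d=0$. The law $B_{\xi_*}$ is compound Poisson with the smooth Lévy density $\ell(x)=\int e^{-ux}\xi_*(u)\,du$. Up to a constant factor, it consists of a unit mass at $0$ and the density $h=\sum_{n\ge1}\ell^{*n}/n!$, which is smooth on $[0,\infty)$. We must show that $h'\le0$.

Put $H=e^{ax}h$ and
$$K(x)=xe^{ax}\ell(x)=r-\big(r-\tfrac12\big)e^{-yx}-\tfrac12e^{-(y+d)x}.$$
Then $K(0)=0$, $K'$ is positive and bounded, and $H_0:=H(0)=K'(0)=(c+d)/2$. The series for $h$ gives $xH=K+K*H$. Differentiating once and twice,
$$xH'+H=K'+K'*H,\qquad xH''+2H'=K''+H_0K'+K'*H'.$$
For $\sigma\ge0$, the function $\Delta=H'-\sigma H$ therefore satisfies

$$x\Delta'+2\Delta=K'*\Delta+W_\sigma, \tag{26}$$

where
$$W_\sigma=\big(r-\tfrac12\big)y\,(H_0-\sigma-y)\,e^{-yx}+\tfrac12(y+d)(H_0-\sigma-y-d)\,e^{-(y+d)x}-\sigma H.$$

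If $W_\sigma\le0$ on $[0,\infty)$, then $\Delta\le0$. Indeed, multiplying (26) by $x$ and integrating gives $\Delta_+(x)\le\frac12(\sup K')\int_0^x\Delta_+$ for the positive part $\Delta_+$, and Gronwall's inequality applies. In the same way, $W_\sigma\ge0$ implies $\Delta\ge0$. In particular, $W_a\le0$ implies $h'\le0$.

*Case 1: $c\le2t$.* First take $d=0$, and denote the corresponding $h$ by $h_0$. Then
$$W_a=ry\,(c/2-t)\,e^{-yx}-aH\le0,$$
so $h_0'\le0$.

For $d>0$, we must convolve with $B_\xi$ for $\xi=\frac12\mathbf 1_{[t,t')}$. By (F4), this law is a mixture of exponentials and a mass at $0$. All its rates are at least $t$, because its transform is finite for $\theta<t$.

For a rate $u\ge t$, put $J(x)=e^{-ux}+\int_0^xe^{-u(x-v)}h_0(v)\,dv$. Then $J'=h_0-uJ$. Hence $J'(0)=c/2-u\le0$ and $(e^{ux}J')'=e^{ux}h_0'\le0$, so $J$ is nonincreasing. Mixing over $u$ proves this case.

*Case 2: $c>2t$ and $\varkappa c\le d\le2\varkappa t/(1-\varkappa)$.* Since $\varkappa<\sqrt2-1$, we have $d<\sqrt2\,t<c$.

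We first show that $H\ge H_0$. The first coefficient in $W_0$ is positive. If the second is nonnegative, then $W_0\ge0$. Otherwise $e^{yx}W_0$ is increasing, and
$$4W_0(0)=(1-1/r)(c^2+2cd)-d^2\ge\tfrac32d^2-d^2>0.$$
In both situations $W_0\ge0$. Hence $H'\ge0$ and $H\ge H_0$.

Now take $\sigma=a$, so that $\sigma+y=t$. The second coefficient in $W_a$ is nonpositive, because $c-d\le d(1-\varkappa)/\varkappa\le2t$. Since $H_0>t$,
$$W_a\le\tfrac12(c-y)(H_0-t)-(t-y)H_0.$$
With $\eta=1/(2r)$ and $\varrho=c/d$, the right side is nonpositive if and only if

$$\frac{(1+\eta)\,\varrho\,(\varrho+1)}{(2-\eta)\varrho+1}\le\frac{2t}d. \tag{27}$$

The left side increases with $\varrho$, and $\varrho\le1/\varkappa$. At $\varrho=1/\varkappa$, it equals $(1-\varkappa)/\varkappa$, by the identity $\varkappa^2+2\varkappa+2\eta=1$. This is at most $2t/d$ by assumption. Thus $W_a\le0$, and $h'\le0$. ■

## Appendix C: Proof of Lemma 3

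Let $\psi$ be HCM. The normalized densities $e^{-\eta x}\psi(x)$ converge to $\psi$ in $L^1$ as $\eta\downarrow0$, so it suffices to approximate one of them. Let $V$ have density proportional to $x^2e^{-\eta x}\psi(x)$. By Definition 2 this density is HCM, and $\mathbb EV^{-2}<\infty$. Let $\mathcal U$ be its measure in (F3).

The total mass of $\mathcal U$ exceeds $2$. Otherwise, the inequality $\log(1+z/u)\le\log z+\log(1+1/u)$ for $z\ge1$ would give $\mathbb Ee^{-zV}\ge z^{-2}\,\mathbb Ee^{-V}$. This would imply $\mathbb EV^{-2}=\int_0^\infty z\,\mathbb Ee^{-zV}dz=\infty$.

Restrict $\mathcal U$ to $[1/n,n]$, and round each point down to a multiple of $n^{-2}$. The resulting finitely supported measure $\mathcal U_n$ corresponds to a finite gamma sum $V_n$. The Laplace transforms converge, so $V_n\to V$ in law.

There are $u_0$ and $r_0>2$ such that $\mathcal U_n((0,u_0])\ge r_0$ for all large $n$. Hence $V_n$ is stochastically larger than a gamma variable with shape $r_0$ and rate $u_0$. The variables $V_n^{-2}$ are therefore uniformly integrable. It follows that the elementary laws proportional to $x^{-2}\,\mathbb P\{V_n\in dx\}$ converge weakly to the law proportional to $e^{-\eta x}\psi(x)\,dx$. ■

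## Appendix D: Proof of Theorem 3

*Part (i).* With positive probability, the $z_i$ lie in a fixed bounded set on which $|\sum_i\lambda_iz_i^2|$ is bounded away from $0$. On this event, $|Q|$ is at least a constant times $1/s$ when $s$ is small. Hence $\mathbb P\{|Q|>q\}\ge c_0q^{-\nu/2}$ for large $q$ and some $c_0>0$.

If $f^{-1/p'}$ were convex, integrability of $f$ would force $f^{-1/p'}$ to grow at least linearly in both directions. This would give $\mathbb P\{|Q|>q\}=O(q^{1-p'})$, which is impossible for $p'>p$.

*Parts (ii) and (iii).* Put $\tau=(1+\kappa)/(1-\kappa)$ and
$$x=\mu+s^{-1/2}\big(z_1+\mathrm iz_2/\sqrt\tau\big),\qquad\mu\ge0.$$
The circularity coefficient of $x$ is $\kappa$. The vector $\mathbf T=(z_1,z_2)/\sqrt s$ has density proportional to $(\nu+\|\mathbf T\|_2^2)^{-p}$. In polar coordinates for $x$, the density of $|x|^2$ at $(\nu+\mu^2)v$, $v>0$, is proportional to

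$$F(v)=\mathbb E\big(1-2\sqrt{\gamma v}\cos\vartheta+vG\big)^{-p}. \tag{28}$$

Here $\vartheta$ is uniform on $(0,2\pi)$, $G=\cos^2\vartheta+\tau\sin^2\vartheta$, and $\gamma=\mu^2/(\nu+\mu^2)$ can be any number in $[0,1)$.

For $\gamma=0$, we have $FF''-(1+1/p)(F')^2=p(p+1)\mathrm{Var}(G)>0$ at $v=0$. Thus (14) fails near $0$, which proves (ii).

For general $\gamma$, the binomial series gives $F(v)=1+F_1v+F_2v^2+O(v^3)$. With $r=r_\nu=p+1$,
$$F_1=p\Big(r\gamma-\frac{1+\tau}2\Big),$$
$$F_2=\frac{pr}{16}\Big(3+2\tau+3\tau^2-4(r+1)(3+\tau)\gamma+4(r+1)(r+2)\gamma^2\Big).$$
The coefficient $F_1$ vanishes at $\gamma_0=1/(r(1-\kappa))$, and $\gamma_0<1$ because $\kappa<1/2$ and $r>2$. At this value,
$$F_2=\frac{pr(1+\tau)^2}{16}\Big(\kappa^2+2\Big(1+\frac1r\Big)\kappa-1-\frac1r+\frac2{r^2}\Big),$$
which is positive for $\kappa>\kappa_\nu^*$. Hence $F(v_1)>F(0)$ for some $v_1>0$.

This inequality persists when $\gamma$ is slightly smaller than $\gamma_0$, and then $F_1<0$. The density first decreases and later exceeds its initial value, so it is not unimodal. ■
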